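# Sign Reliability Permits Only Polylogarithmic Acceleration over SignSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

SignSGD is a common theoretical stand-in for Adam. Tomihari and Sato bound its iteration complexity by $O(\kappa/(1-2q)^2)$, where $\kappa\propto\varepsilon^{-2}$ and $q$ is the gradient-weighted probability of a wrong sign. Their assumptions include a Lipschitz Hessian, which gives polynomially faster rates when gradients are exact. We determine how far their bound can be improved. For every fixed $q\in(0,1/2)$, every randomized algorithm needs $\Omega(\kappa/(\log\kappa)^{2\log_2(1/(2q))})$ stochastic gradients, even on convex quadratics. The factor $(1-2q)^{-2}$ is also necessary as $q\to1/2$. Conversely, an explicit multiscale variant of SignSGD improves the bound by a factor of order $(\log\kappa)^{(1-2q)/120}$ on the whole nonconvex class. The best possible speedup is therefore unbounded but only polylogarithmic. For $q\ge1/4$, the exponent of the logarithm is $\Theta(1-2q)$. The obstruction is gradient heterogeneity: a few coordinates with large gradients can carry so little $\ell_1$ mass that sign reliability allows them to stay hidden.

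## 1 Introduction

Sign descent reproduces much of the advantage of Adam over SGD on Transformers (Kunstner et al., 2023). Tomihari and Sato (2026) explain this through heterogeneity across parameter blocks. Their stochastic analysis rests on *sign reliability*: wrong signs carry, in expectation, at most a fraction $q<1/2$ of the $\ell_1$ norm of the gradient. Their Theorem 4.9 shows that SignSGD reaches $\|\nabla L\|_1\le P\varepsilon$ within

$$
O(\kappa/\gamma^2)\ \text{ steps},\qquad \kappa:=\frac{\Delta\Lambda}{P\varepsilon^2},\qquad \gamma:=1-2q. \tag{1}
$$

Here $P$ is the dimension, $\Delta$ bounds the initial loss gap, and $\Lambda$ bounds their parameter-weighted Hessian norm.

One might expect (1) to be far from optimal. It assumes a Lipschitz Hessian, under which exact gradients improve the rate $\varepsilon^{-2}$ to $\varepsilon^{-7/4}$ (Li and Lin, 2023). On convex losses with Hessian norm at most $\Lambda$, $O(\sqrt\kappa)$ exact gradients suffice (Kim and Fessler, 2021). We ask how much of this acceleration survives when most of the signs are correct.

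We make three contributions. Table 1 places them among earlier results.

- We prove that no algorithm improves (1) by more than a polylogarithmic factor, however small the fixed mismatch rate $q>0$ is (Theorem 4.5).
- We extend this to sign-only algorithms under bounded relative noise, and to deterministic gradients with small relative $\ell_1$ error (Corollary 4.6).
- We show that a polylogarithmic improvement is attainable, so the logarithm in the lower bound cannot be removed (Theorem 4.7).

**Table 1: Lower bounds with inexact gradients.**

| Paper | Gradient model | Algorithms covered | Quadratic instance |
|---|---|---|---|
| Arjevani et al. (2023) | Bounded variance | All | No |
| Tao et al. (2026) | Coordinate-wise variance | Constant-step SignSGD | No |
| Vasin and Gasnikov (2026) | Relative error | Linear-span methods | Yes |
| Tomihari and Sato (2026) | Sign reliability | Upper bound only | – |
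| **This paper** | Sign reliability | All | Yes |

## 2 Related work

**Sign-based optimization.** Bernstein et al. (2018) analyzed SignSGD under coordinate-wise smoothness. Safaryan and Richtárik (2021) replaced variance bounds by probabilities of correct signs, and obtained the closest predecessor of (1). Tao et al. (2026) proved matching bounds for constant-step SignSGD under coordinate-wise variance bounds. To our knowledge, no lower bound for general algorithms was known under sign reliability beyond those for exact gradients.

**Limits of acceleration.** With exact gradients and a Lipschitz Hessian, the rate $\varepsilon^{-7/4}$ is optimal (Zhou, 2026; Zhang et al., 2026). Vasin and Gasnikov (2026) showed that relative gradient errors prevent linear-span methods from attaining the fully accelerated rate on strongly convex quadratics. In our $\ell_1$ model, every polynomial speedup is impossible, with no span restriction.

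**Techniques.** The lower bound starts from the quadratic chain of Nesterov (2004). It uses multilevel hat functions (Bramble et al., 1990), random rotations (Carmon et al., 2020), and rare corrections that restore unbiasedness (Arjevani et al., 2023). The new ingredient is a hierarchy in which each level masks the next.

The upper bound treats the choice of a step as a prediction problem, following Cutkosky et al. (2023) and Jiang et al. (2025). Its key inequality is proved by the Bellman function method (Burkholder, 1984). The $L^1$ inequalities of Bochkarev (1975) and Kwapień and Szarek (1979) suggested looking for it.

## 3 Preliminaries

### 3.1 Notation and setup

The loss $L:\mathbb R^P\to\mathbb R$ has minimum $L_*$, and $L(0)-L_*\le\Delta$. The coordinates form blocks of sizes $P_b$, and $[H]_b$ is the $b$-th diagonal block of a matrix $H$. The sign function acts entrywise, with $\operatorname{sign}0=0$.

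### 3.2 Optimization algorithms

**General algorithms.** An algorithm queries points $\theta_0,\theta_1,\dots$. At $\theta_t$ it receives a fresh sample $\widehat g(\theta_t)$, whose law depends only on $\theta_t$. Each query is a measurable function of the earlier samples and a random seed. A *sign-only* algorithm uses only the vectors $\operatorname{sign}\widehat g(\theta_t)$.

**Multiscale SignSGD.** The parameters are a depth $J\ge1$, an exponent $\alpha\in(0,1)$, and a learning rate $\eta$. Set

$$
W=2^J,\qquad \lambda_1=1/\alpha,\qquad \lambda_j=j^{\alpha-1}\ \ (j\ge2),\qquad Z=\sum_{j=1}^J\lambda_j .
$$

Let $\mathcal D_j$ partition $\{0,\dots,W-1\}$ into intervals of length $2^j$. Write $I^-$ and $I^+$ for the first and second halves of an interval $I$. An epoch starts at $x_0$ and performs, for $0\le t<W$,

$$
x_{t+1}=x_t-\frac\eta Z\sum_{j=1}^J\lambda_j\sum_{I\in\mathcal D_j:\,t\in I^+}\sigma_I,
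$$

where

$$
\sigma_I=\operatorname{sign}\widehat g(\bar x_{I^-}),\qquad \bar x_A=\frac1{|A|}\sum_{t\in A}\frac{x_t+x_{t+1}}2 .
$$

Thus each sign is measured at the average iterate of a first half and reused throughout the second half. An epoch makes $W-1$ queries, and each step has $\ell_\infty$ norm at most $\eta$. The first epoch starts at $0$, and each later one starts at the preceding $x_W$.

## 4 Main results

We state the assumptions (Section 4.1), the lower bound (Section 4.2), and the upper bound (Section 4.3). Proofs are in Appendix A.

### 4.1 Setting and assumptions

We follow Tomihari and Sato (2026), taking their fine-tuning region to be $\mathbb R^P$. Write $g=\nabla L(\theta)$ and $\widehat g=\widehat g(\theta)$. Each assumption is required at every $\theta$.

**Assumption 4.1 (Curvature).** The Hessian is $\rho_H$-Lipschitz in operator norm. Its off-block-diagonal part has norm at most $\delta_D\le\Lambda/3$, and
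$$\sum_b\frac{P_b}P\big\|[\nabla^2L(\theta)]_b\big\|_2\le\Lambda.$$

**Assumption 4.2 (Noise).** We have $\mathbb E\widehat g=g$. For some finite $C$ independent of $\theta$,
$$\mathbb E|\widehat g_i-g_i|^2\le C(1+g_i^2),\qquad \mathbb E\|\widehat g-g\|_2^3\le C(1+\|g\|_2^3).$$

We leave $C$ unrestricted because the noise constants do not enter (1).

**Assumption 4.3 (Sign reliability).**
$$\sum_i|g_i|\,\mathbb P(\operatorname{sign}\widehat g_i\ne\operatorname{sign}g_i)\le q\|g\|_1.$$

**Definition 4.4 (Iteration complexity).** $\mathcal T_\varepsilon$ is the least $t$ such that
$$\mathbb P\big(\|\nabla L(\theta_s)\|_1\ge P\varepsilon\text{ for all }s\le t\big)\le\tfrac12.$$

### 4.2 Complexity lower bound

For $q\in(0,1/2)$ and $\kappa\ge4$, put $\chi(q)=2\log_2\frac1{2q}$ and $K=\log_2\log_2\kappa$. Define

$$
S(q)=\left\lfloor\frac{\kappa}{1536(\log_2\kappa)^{\chi(q)}}\right\rfloor,\qquad
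R(q)=\max\left\{1,\left\lfloor\frac1{4(1-2q)^2(K+1)^2}\right\rfloor\right\}.
$$

**Theorem 4.5 (Lower bound).** Fix $q\in(0,1/2)$ and $\kappa\ge4$. Let $P$ be sufficiently large in terms of $q$ and $\kappa$, and let $\Delta\Lambda/(P\varepsilon^2)=\kappa$. For every algorithm, there are a convex quadratic loss and a stochastic gradient satisfying Assumptions 4.1–4.3, with $\rho_H=\delta_D=0$, such that
$$\mathcal T_\varepsilon\ge S(q)R(q).$$

In particular, whenever $S(q)\ge1$, a universal constant $c>0$ gives

$$
\mathcal T_\varepsilon\ge\frac\kappa{\gamma^2}\cdot\frac{c}{(\log_2\kappa)^{\chi(q)}(\log_2\log_2\kappa)^2}.
$$

The bound remains $\kappa^{1-o(1)}$ when $q\to0$ with $\log(1/q)=o(\log\kappa/\log\log\kappa)$. After increasing $P$, it also tolerates any fixed number of bits of side information per query, such as rounded loss values or true gradient norms.

The constant $C$ in our construction grows with $\kappa$. The next result gives two settings in which the noise level stays fixed.

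**Corollary 4.6 (Fixed noise levels).** In the setting of Theorem 4.5, the following hold on convex quadratics.

**(a)** Let $q'=q/(2(1-q))$ and $\tau>0$. Every sign-only algorithm has $\mathcal T_\varepsilon\ge S(q')R(q')$ on some instance that satisfies Assumptions 4.1–4.3 and, almost surely,
$$|\widehat g_i-g_i|\le4|g_i|/q+\tau\quad\text{for all }i.$$

**(b)** Let $\zeta>2q$. Every algorithm has $\mathcal T_\varepsilon\ge S(q)$ on some instance that satisfies Assumption 4.1 and has a deterministic oracle with $\|\widehat g-g\|_1\le\zeta\|g\|_1$ everywhere.

Since $q'\ge q/2$ and $1-2q'\le2\gamma$, part (a) also matches (1) up to a polylogarithmic factor.

### 4.3 Complexity upper bound

**Theorem 4.7 (Multiscale SignSGD).** Let Assumptions 4.1 and 4.3 hold. Suppose that

$$
J:=\left\lfloor\frac14\log_2\min\left\{\kappa,\frac{\Lambda^2}{\rho_H\sqrt P\,\varepsilon}\right\}\right\rfloor\ge1,
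$$

where the second entry is infinite if $\rho_H=0$. With $\alpha=\gamma/120$ and $\eta=\gamma\varepsilon J^\alpha/(400\Lambda)$, multiscale SignSGD satisfies

$$
\mathcal T_\varepsilon\le\frac{6401\,\kappa}{\gamma^2J^{\gamma/120}}.
$$

**The optimal speedup.** Fix $\Delta,\Lambda,\rho_H$ and $q\in(0,1/2)$. For a given value of $\sqrt P\varepsilon$, let $\mathcal T^*$ be the supremum over $P$ of the best worst-case complexity under Assumptions 4.1–4.3. As $\sqrt P\varepsilon\to0$ we have $J=\Theta(\log\kappa)$, so the two theorems give

$$
\frac{\kappa}{(\log\kappa)^{\chi(q)}}\ \lesssim\ \mathcal T^*\ \lesssim\ \frac{\kappa}{(\log\kappa)^{\gamma/120}}.
$$

The implicit constants depend only on the fixed parameters. For $q\ge1/4$ we have $\chi(q)\le4\gamma$, so the two exponents agree up to a universal factor. This range includes five of the six mean mismatch rates measured by Tomihari and Sato, which lie between $0.429$ and $0.484$.

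## 5 Conclusion

Under sign reliability, the SignSGD bound can be improved by a power of $\log\kappa$ and by no more. Neither a Lipschitz Hessian nor a convex quadratic loss permits a polynomial speedup. These are asymptotic, high-dimensional statements, and the constants in Theorem 4.7 do not suggest a practical gain. The exact exponent of the logarithm remains open, as does its order when $q\to0$. We also leave open the complexity for algorithms that use gradient magnitudes when the constant in Assumption 4.2 is fixed.

## Appendix A. Proof

### A.1 Proof intuition

Nesterov's chain of length $S$ reveals one coordinate per query and has loss gap of order $S$. It gives only a $\sqrt\kappa$ bound, because an algorithm can shrink the gradient by spreading it over the revealed coordinates.

We add variables that measure sums of the gradient over windows. Spreading no longer helps, but these variables would reveal shortcuts along the chain. The oracle must therefore hide the windows that cross the current position.

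We give each level $2q$ times the $\ell_1$ weight of the preceding level. The hidden windows are then masked by the finer windows they contain. The curvature bound allows the window length to be roughly squared at each level. Hence $k\approx\log_2\log_2S$ levels suffice, and the gradient norm stays above $(2q)^k$, which is only polylogarithmically small. The coarse levels occupy very few coordinates, so their gradient entries can be very large despite their small $\ell_1$ mass.

For the upper bound, a reused sign is useful unless the average gradient changes between the two halves of its interval. Lemma A.3 limits how much such change can occur across all scales at once.

### A.2 Technical lemmas

**Lemma A.1 (Figiel et al., 1977).** Given $d$ and $\delta\in(0,1)$, for all sufficiently large $m$ there is $U\in\mathbb R^{m\times d}$ with orthonormal columns such that, for all $x$,
$$(1-\delta)\sqrt{2m/\pi}\,\|x\|_2\le\|Ux\|_1\le(1+\delta)\sqrt{2m/\pi}\,\|x\|_2.$$

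**The multilevel chain.** Fix $q\in(0,1/2)$ and integers $S,R\ge1$. Define

$$
\ell_i=2^{2^i+2i-1},\qquad m_i=\frac{4\ell_{i+1}}{\ell_i}=32\cdot4^{-i}\ell_i,\qquad \omega_i=\sqrt{2^{-i}/m_i}.
$$

Thus $\ell_0=1$ and $\omega_0^2=1/32$. Choose $k$ with $\ell_k\le S<\ell_{k+1}$. For $0\le i\le k$ and $0\le j\le\lceil S/\ell_i\rceil$, define the hat function

$$
\psi_{ij}(s)=\max\{0,\,1-|s-j\ell_i|/\ell_i\},\qquad s=0,1,2,\dots.
$$

The hats of each level sum to $1$ on $[0,S]$, and all hats vanish for $s\ge3S$.

A hat of level $i\ge1$ has one variable $y_{ij}$. A hat of level $0$ has a vector of variables $\xi_j\in\mathbb R^R$, and we set $y_{0j}=\langle\xi_j,\mathbf e\rangle$ with $\mathbf e=\mathbf 1/\sqrt R$. Let $\mathcal Y$ be the Euclidean space of all the variables. On $\mathcal Y$, define

$$
u=\sum_{i,j}\frac{(2q)^i}{\omega_i}y_{ij}\psi_{ij},\qquad
E(u)=\frac1{512}\sum_{s\ge0}(u_s-u_{s+1})^2-u_0,
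$$
$$
F=E(u)+\frac12\sum_j\|\xi_j-y_{0j}\mathbf e\|_2^2 .
$$

Group the variables of level $i$ according to $j\bmod m_i$. Give each nonempty group $a$ of that level the weight $\omega_a=\omega_i$, so that $\sum_a\omega_a^2\le2$. Define the norm
$$N(g)=\sum_a\omega_a\|g_a\|_2,$$
and let $N_i(g)$ be the contribution of level $i$.

For $n=tR+r\le SR$ with $0\le r<R$, let $\Pi_n$ be the coordinate projection that keeps

- all variables of the hats that vanish on $[t,\infty)$, and
- the first $r$ entries of $\xi_t$.

These projections are nested, and $\Pi_0=0$.

**Lemma A.2 (Masking).** Put $C_1=1$, $C_R=\sqrt{2R}$ for $R\ge2$, and $\beta=\big(C_R\sum_{i=0}^k(2q)^i\big)^{-1}$. Let $n<SR$, $z=\Pi_nz$, $g=\nabla F(z)$, and $g'=\Pi_{n+1}g$. Then:

1. $F(0)=0$, $F\ge-384S$, and $0\preceq\nabla^2F\preceq I$.
2. $N(g)\ge(2q)^k$.
3. $N(g')\ge\beta N(g)$.
4. If $R=1$, then $N(g-g')\le2qN(g)$.

*Proof.* **Part 1.** With $d_s=u_s-u_{s+1}$, we have $E=\sum_{s<3S}(d_s^2/512-d_s)\ge-384S$.

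The successive differences of $\sum_jy_{ij}\psi_{ij}$ have squared sum at most $4\ell_i^{-1}\sum_jy_{ij}^2$. Since $4/(\omega_i^2\ell_i)=128\cdot2^{-i}$, the triangle and Cauchy–Schwarz inequalities give $\sum_sd_s^2\le256\sum_{i,j}y_{ij}^2$. The quadratic part of $F$ therefore lies between $0$ and half the squared norm on $\mathcal Y$.

**Part 2.** Write $n=tR+r$ and $\nu=\nabla E(u)$. We have $u_s=0$ for $s>t$ and $u_t=y_{0t}/\omega_0$. Hence $\nu$ is supported on $[0,t+1]\subseteq[0,S]$, and $\sum_s\nu_s=-1$. The gradient of $F$ has components

$$
\frac{\partial F}{\partial y_{ij}}=\frac{(2q)^i}{\omega_i}\langle\psi_{ij},\nu\rangle\quad(i\ge1),\qquad
h_j:=\nabla_{\xi_j}F=\xi_j-y_{0j}\mathbf e+\frac{\nu_j}{\omega_0}\mathbf e .
$$

Note that $\|h_j\|_2\ge|\nu_j|/\omega_0$. If $A$ is a set of at most $m_i$ consecutive indices, its hats lie in distinct groups, so

$$
(2q)^i\sum_{j\in A}|\langle\psi_{ij},\nu\rangle|\le N_i(g). \tag{2}
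$$

Level $k$ has at most $m_k$ hats, and they sum to $1$ on the support of $\nu$. Thus $N_k(g)\ge(2q)^k$.

**Parts 3 and 4.** First let $i\ge1$. A hat contributing to $g-g'$ is nonzero somewhere on $[t,\infty)$ and somewhere on $[0,t+1]$. It is therefore $\psi_{ij}$ or $\psi_{i,j+1}$, where $j=\lfloor t/\ell_i\rfloor$.

On $[0,S]$, each of these two hats $\psi$ equals $\sum_{j'}\psi(j'\ell_{i-1})\psi_{i-1,j'}$. For each $j'$, the two coefficients are nonnegative and sum to at most $1$. They vanish outside $3\ell_i/\ell_{i-1}\le m_{i-1}$ consecutive indices. By (2),

$$
N_i(g-g')\le2q\,N_{i-1}(g). \tag{3}
$$

At level $0$, only $h_t$ and $h_{t+1}$ can contribute to $g-g'$. Let $h'$ consist of the first $r+1$ entries of $h_t$. The last $R-r$ entries of $h_t$ are equal, so
$$\|h_t\|_2^2\le(R-r)\|h'\|_2^2.$$
Since $y_{0t}^2\le(r/R)\|\xi_t\|_2^2$, we also have
$$(R-r)y_{0t}^2\le r(\|\xi_t\|_2^2-y_{0t}^2)\le r\|h_t\|_2^2.$$
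Using $\nu_{t+1}=-u_t/256$, we obtain $\|h_{t+1}\|_2=|y_{0t}|/8\le\sqrt r\,\|h'\|_2$. Consequently,

$$
N_0(g)\le(\sqrt{R-r}+\sqrt r)\,N_0(g')\le C_RN_0(g').
$$

By (3), $N_i(g)\le N_i(g')+2qN_{i-1}(g)$. Unrolling this recursion gives

$$
N(g)\le\Big(\sum_{i=0}^k(2q)^i\Big)\Big(N_0(g)+\sum_{i\ge1}N_i(g')\Big)\le\beta^{-1}N(g').
$$

If $R=1$, then $r=0$ and $N_0(g-g')=0$. Summing (3) proves part 4. ∎

**Lemma A.3 (Oscillation across scales).** Let $X_0$ be a real function on $\{0,\dots,2^J-1\}$. Let $X_j$ be obtained by averaging it over the intervals of $\mathcal D_j$, and put $Y_j=X_{j-1}-X_j$. Write $\mathbb A$ for the uniform average. If $s\ge0$ and $\mathbb AY_j^2\le4^js^2$ for all $j$, then for $1\le k\le J$,

$$
\sum_{j=k}^J\frac{\mathbb A|Y_j|}j\le12\big(\mathbb A|X_{k-1}|+2^{-k}s\big).
$$

*Proof.* The case $s=0$ is trivial, so rescale to $s=2^k$. Then $\mathbb AY_j^2\le16^j$ for $j\ge k$. Put $m=\mathbb A|X_{k-1}|$ and define

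$$
\phi_j(v)=\min\left\{1,\sqrt{\frac{\ln(\mathrm e+v)}{5(j+1)}}\right\},\qquad \Phi_j(x)=\int_0^{|x|}\phi_j(v)\,dv .
$$

Each $\Phi_j$ is convex, and $0\le\Phi_j(x)\le\Phi_{j-1}(x)\le|x|$.

On an interval of $\mathcal D_j$, the function $X_j$ is a constant $x$, and $X_{j-1}$ takes the two values $x\pm y$ with $y=|Y_j|$. On this interval set $z=\mathrm e+|x|+y$ and

$$
G_j=\tfrac12\big[\Phi_{j-1}(x+y)+\Phi_{j-1}(x-y)\big]-\Phi_j(x)\ge0.
$$

The averages telescope, so $\sum_{j=k}^J\mathbb AG_j\le m$.

Suppose that $\ln z\le5j$. For $0\le v\le z-\mathrm e$, neither $\phi_{j-1}$ nor $\phi_j$ is truncated, and

$$
\phi_j'(v)\ge\frac1{7z\sqrt{j\ln z}},\qquad \phi_{j-1}(v)-\phi_j(v)\ge\frac{\sqrt{\ln(\mathrm e+v)}}{8j^{3/2}} .
$$

The first inequality makes $\Phi_j$ strongly convex on $[-(z-\mathrm e),z-\mathrm e]$. We integrate the second using $\int_{\mathrm e}^z\sqrt{\ln v}\,dv\ge\frac23(z\sqrt{\ln z}-\mathrm e)$. Together they give

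$$
\begin{aligned}
G_j&\ge\tfrac12[\Phi_j(x+y)+\Phi_j(x-y)]-\Phi_j(x)+\tfrac12(\Phi_{j-1}-\Phi_j)(|x|+y)\\
&\ge\frac{y^2}{14z\sqrt{j\ln z}}+\frac{z\sqrt{\ln z}-\mathrm e}{24j^{3/2}}
\ \ge\ \frac y{10j}-\frac1{5j^{3/2}},
\end{aligned}
$$

where the last step is the arithmetic–geometric mean inequality.

For the remaining intervals, note that $|x|+y=\max|x\pm y|$. Hence $\mathbb Az\le\mathrm e+2\mathbb A|X_{j-1}|\le\mathrm e+2m$. The Cauchy–Schwarz and Markov inequalities give

$$
\mathbb A\big[|Y_j|\mathbf 1_{\ln z>5j}\big]\le4^j\sqrt{(\mathrm e+2m)\,\mathrm e^{-5j}}\le2^{-j}(\mathrm e+2m).
$$

Adding both cases, the required sum is at most $10m+2\sum_{j\ge1}j^{-3/2}+\mathrm e+2m\le12(m+1)$. ∎

### A.3 Proof of Theorem 4.5

Take $S=S(q)$ and $R=R(q)$ in Lemma A.2. We may assume $S\ge1$. Since $\ell_k\le\kappa$, we have $k\le K$.

We first check that $\beta>\gamma$. If $R=1$, then $\beta=\gamma/(1-(2q)^{k+1})$. If $R\ge2$, then $\beta\ge1/(\sqrt{2R}(K+1))\ge\sqrt2\gamma$. Fix $\gamma'\in(\gamma,\beta)$.

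Rescaling the loss and its argument preserves $\kappa$. We may therefore assume $\Lambda=1$ and $\sqrt P\varepsilon=(2q)^K/2$. Then $\Delta=\kappa(2q)^{2K}/4\ge384S$. We will choose a small $\delta$, then a large $d$, and finally a large $P$.

**Step 1: The loss.** For each group $a$, let $V_a:\mathcal Y_a\to\mathbb R^d$ be an independent, uniformly random isometry. Put $V=\bigoplus_aV_a$, extend $N$ to $\bigoplus_a\mathbb R^d$ by the same formula, and define

$$
f(x)=F(V^\top x)+\tfrac12\|(I-VV^\top)x\|_2^2 .
$$

Assign $\lfloor\omega_a^2P/2\rfloor$ of the $P$ coordinates to group $a$. For large $P$, Lemma A.1 provides fixed isometries $U_a$ from $\mathbb R^d$ into these coordinates with

$$
(1-\delta)c_a\|x\|_2\le\|U_ax\|_1\le(1+\delta)c_a\|x\|_2,\qquad c_a=\omega_a\sqrt{P/\pi}. \tag{4}
$$

Let $U=\bigoplus_aU_a$, padded with zero rows, and set $L(\theta)=f(U^\top\theta)$. This is a convex quadratic with Hessian norm at most $1$ and gap at most $\Delta$. With a single Hessian block, $\rho_H=\delta_D=0$.

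**Step 2: Answers that reveal one stage.** For $n<SR$, decompose $x=U^\top\theta$ as $x=Vz+v+w$, where

$$
z=\Pi_nV^\top x,\qquad v=V(I-\Pi_n)V^\top x,\qquad w=(I-VV^\top)x.
$$

Define
$$\widetilde g_n=V\Pi_{n+1}\nabla F(z)+x-Vz.$$
For fixed $\theta$, this vector depends on $V$ only through $V\Pi_{n+1}$.

Call $\theta$ *$n$-typical* if $\|v_a\|_2\le\delta\|w_a\|_2$ for every group. We claim that for small $\delta$, chosen independently of $d$, $P$ and $V$, every $n$-typical point satisfies

$$
\|\nabla L(\theta)\|_1>P\varepsilon,\qquad
\langle\operatorname{sign}(U\widetilde g_n),\nabla L(\theta)\rangle\ge\gamma'\|\nabla L(\theta)\|_1. \tag{5}
$$

To prove this, put
$$g^\circ=V\nabla F(z)+w=\nabla f(x-v),\qquad g^+=V\Pi_{n+1}\nabla F(z)+w=\widetilde g_n-v.$$
Then $\langle g_a^+,g_a^\circ\rangle=\|g_a^+\|_2^2$ in each group. Adding the common orthogonal component $w_a$ cannot decrease either norm or increase their difference. Lemma A.2 therefore gives
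$$N(g^\circ)\ge(2q)^k,\qquad N(g^+)\ge\beta N(g^\circ).$$

Typicality implies $\|v_a\|_2\le\delta\|g_a^+\|_2\le\delta\|g_a^\circ\|_2$. Since $\nabla f$ is $1$-Lipschitz,

$$
N(\nabla f(x)-g^\circ)\le\sqrt2\|v\|_2\le\frac{\sqrt2\,\delta}{\min_a\omega_a}N(g^\circ). \tag{6}
$$

Let $b_a=c_a^{-1}U_a^\top\operatorname{sign}(U_a\widetilde g_{n,a})$. If $g_a^+=0$, then $\widetilde g_{n,a}=0$ and $b_a=0$.

Otherwise, (4) shows that $\|b_a\|_2\le1+\delta$ and that $b_a$ has inner product at least $1-\delta$ with the unit vector along $\widetilde g_{n,a}$. So $b_a$ is within $3\sqrt\delta$ of that unit vector, which is itself within $2\delta$ of $g_a^+/\|g_a^+\|_2$.

In both cases, $\langle b_a,g_a^\circ\rangle\ge\|g_a^+\|_2-5\sqrt\delta\|g_a^\circ\|_2$. Summing over groups gives

$$
\langle\operatorname{sign}(U\widetilde g_n),Ug^\circ\rangle\ge(\beta-5\sqrt\delta)\sqrt{P/\pi}\,N(g^\circ).
$$

By (4) and (6), $\|Ug^\circ\|_1=(1+O(\delta))\sqrt{P/\pi}\,N(g^\circ)$ and $\|\nabla L-Ug^\circ\|_1=O(\delta)\|Ug^\circ\|_1$, with constants depending only on $S$. Since $\beta>\gamma'$ and $1/\sqrt\pi>1/2$, the claim (5) follows.

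**Step 3: The stochastic gradient.** Fix any $\theta$ and write $g=\nabla L(\theta)$. Take the least $n<SR$ for which the second inequality in (5) holds, and set $\bar\sigma=\operatorname{sign}(U\widetilde g_n)$. If there is no such $n$, set $\bar\sigma=\operatorname{sign}g$. In either case, $\langle\bar\sigma,g\rangle\ge\gamma'\|g\|_1$.

Draw $\sigma\in\{\pm1\}^P$ with independent entries and mean $\bar\sigma$. Then

$$
\sum_i|g_i|\,\mathbb P(\sigma_i\ne\operatorname{sign}g_i)=\frac{\|g\|_1-\langle\bar\sigma,g\rangle}2\le\frac{1-\gamma'}2\|g\|_1 .
$$

Let $p=\min\{(\gamma'-\gamma)/2,\,1/(8SR)\}$. Return $\widehat g=\sigma$ with probability $1-p$. Otherwise return the correction $(g-(1-p)\bar\sigma)/p$.

This oracle is unbiased and satisfies $|\widehat g_i-g_i|\le(1+|g_i|)/p$. Its weighted mismatch rate is at most $(1-\gamma')/2+p\le q$. Thus Assumptions 4.2 and 4.3 hold at every point.

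**Step 4: Progress of an arbitrary algorithm.** Fix the algorithm's seed and the uniform variables used to draw the signs. Consider $n<SR$ and a list $(n_0,\dots,n_{n-1})$ with $0\le n_m\le m$. Simulate the algorithm without corrections, using $\bar\sigma=\operatorname{sign}(U\widetilde g_{n_m})$ at query $m$. The simulated query $\theta_n$ is a function of $V\Pi_n$.

Condition on $V\Pi_n$. Then $v_a+w_a$ is fixed, and each remaining column of $V_a$ is a uniform unit vector orthogonal to the revealed columns. Put $D=\dim\mathcal Y$. If $\theta_n$ is not $n$-typical, some remaining column has squared inner product with $v_a+w_a$ exceeding $\delta^2\|v_a+w_a\|_2^2/(2D)$. By concentration on the sphere, this has probability at most

$$
2D\exp\left(-\frac{\delta^2(d-D)}{4D}\right).
$$

The number of lists does not depend on $d$. For large $d$, with probability at least $7/8$, every simulated $\theta_n$ is therefore $n$-typical. Also, with probability at least $7/8$, none of the first $SR$ answers is a correction.

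On both events, induction shows that the real run agrees with one of the simulations. Indeed, if $\theta_m$ is $m$-typical, then by (5) the oracle selects an index $n_m\le m$. Hence, with probability at least $3/4$, all of $\theta_0,\dots,\theta_{SR-1}$ satisfy $\|\nabla L\|_1>P\varepsilon$.

By averaging, the same holds for some fixed $V$. For that instance, $\mathcal T_\varepsilon\ge SR$. Finitely many bits of side information are handled by including them in the lists. ∎

### A.4 Proof of Corollary 4.6

**(a)** Use the construction for $q'$, but draw $\sigma$ with mean $(1-q)\bar\sigma$. Since $(1-q)(1-2q')=\gamma$, the weighted mismatch rate is at most $q$. Each value of $\sigma_i$ has probability at least $q/2$.

If $g_i\ne0$, put $p_i=\mathbb P(\sigma_i=\operatorname{sign}g_i)$. Return $\widehat g_i=g_i(2-p_i)/p_i$ when the sign is correct, and $\widehat g_i=-g_i$ otherwise. If $g_i=0$, return $\widehat g_i=\tau(\sigma_i-\mathbb E\sigma_i)/2$.

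This oracle is unbiased, satisfies the stated error bound, and has $\operatorname{sign}\widehat g=\sigma$. Step 4 therefore applies to every sign-only algorithm.

**(b)** Take $R=1$. Part 4 of Lemma A.2 gives $N(g^\circ-g^+)\le2qN(g^\circ)$. At an $n$-typical point, $N(v)\le\delta N(g^\circ)$. For small $\delta$, (4) and (6) then imply
$$\|U\widetilde g_n-\nabla L\|_1\le\zeta\|\nabla L\|_1.$$
Return $U\widetilde g_n$ for the least $n<S$ satisfying this inequality, and return $\nabla L$ if there is none. Step 4 applies with these answers. ∎

### A.5 Proof of Theorem 4.7

Fix an epoch. Let $Q$ be the second-order Taylor polynomial of $L$ at $x_0$, and let $H$ be its Hessian. Put $g_t=\nabla Q((x_t+x_{t+1})/2)$. Then $g_A:=\nabla Q(\bar x_A)$ is the average of $g_t$ over $A$.

Let $a_j$ and $b_j$ be the averages over $I\in\mathcal D_j$ of $\|g_{I^-}\|_1$ and $\frac12\|g_{I^-}-g_{I^+}\|_1$, respectively. Set $\bar a=\sum_j\lambda_ja_j/Z$ and $\bar b=\sum_j\lambda_jb_j/Z$.

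**Step 1: Gradient increments.** Let $\Gamma$ be the diagonal matrix with entries $\|[H]_b\|_2+\Lambda$ on block $b$. Assumption 4.1 gives $-\Gamma\preceq H\preceq\Gamma$ and $\operatorname{tr}\Gamma\le2P\Lambda$. Successive midpoints differ by at most $\eta$ in $\ell_\infty$, so
$$\|\Gamma^{-1/2}(g_{t+1}-g_t)\|_2^2\le\eta^2\operatorname{tr}\Gamma.$$
Put $s_i^2=W^{-1}\sum_{t=0}^{W-2}(g_{t+1}-g_t)_i^2$. By Cauchy–Schwarz, $\sum_is_i\le\eta\operatorname{tr}\Gamma\le2P\Lambda\eta$.

For $I\in\mathcal D_j$, we have
$$(g_{I^-}-g_{I^+})_i^2\le2^j\sum_{t:\,t,t+1\in I}(g_{t+1}-g_t)_i^2.$$
Thus the sequence $(g_t)_i$ satisfies the hypothesis of Lemma A.3 with $s=s_i$. In particular, $b_1\le4P\Lambda\eta$.

**Step 2: Weighted oscillation.** The average of $\|g_A\|_1$ over $A\in\mathcal D_{k-1}$ is at most $a_k+b_k$. Summing Lemma A.3 over the coordinates gives

$$
\sum_{j=k}^J\frac{b_j}j\le12(a_k+b_k)+24\cdot2^{-k}P\Lambda\eta .
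$$

Multiply by $k^\alpha-(k-1)^\alpha$, which is at most $\min\{1,2\alpha\lambda_k\}$, and sum over $k$. Adding the bound on $\lambda_1b_1$ yields

$$
\sum_j\lambda_jb_j\le24\alpha\sum_j\lambda_j(a_j+b_j)+\frac5\alpha P\Lambda\eta .
$$

The same multipliers sum to $J^\alpha$, so $J^\alpha\le2\alpha Z$. Since $24\alpha=\gamma/5\le1/5$, dividing by $Z$ and rearranging gives

$$
2\bar b\le\frac\gamma2\bar a+25P\Lambda\eta J^{-\alpha}. \tag{7}
$$

This inequality holds for every realization of the signs.

**Step 3: Descent in one epoch.** Define a probability distribution on intervals by $\mu(I)=\lambda_j/(Z|\mathcal D_j|)$ for $I\in\mathcal D_j$. The midpoint rule is exact for quadratics, so

$$
Q(x_0)-Q(x_W)=\frac{\eta W}2\sum_I\mu(I)\langle\sigma_I,g_{I^+}\rangle
\ge\frac{\eta W}2\Big(\sum_I\mu(I)\langle\sigma_I,g_{I^-}\rangle-2\bar b\Big).
$$

All points of the epoch lie within Euclidean distance $W\eta\sqrt P$ of $x_0$. Put $\mathcal E=\rho_HP^{3/2}W^2\eta^2/2$. Taylor's theorem gives $\|\nabla L-\nabla Q\|_1\le\mathcal E$ at these points, and $|L(x_W)-Q(x_W)|\le\eta W\mathcal E/3$.

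Let $G=\sum_I\mu(I)\|\nabla L(\bar x_{I^-})\|_1$, so that $\bar a\le G+\mathcal E$. Applying Assumption 4.3 conditionally at each query gives
$$\mathbb E\sum_I\mu(I)\langle\sigma_I,g_{I^-}\rangle\ge\gamma\,\mathbb EG-\mathcal E.$$
Combining these bounds with (7), we obtain

$$
\mathbb E[L(x_0)-L(x_W)]\ge\frac{\eta W}2\Big(\frac\gamma2\mathbb EG-25P\Lambda\eta J^{-\alpha}-3\mathcal E\Big).
$$

**Step 4: Number of queries.** By the choice of $\eta$, we have $25P\Lambda\eta J^{-\alpha}=\gamma P\varepsilon/16$. The inequalities $J^\alpha\le W$ and $W^4\rho_H\sqrt P\varepsilon\le\Lambda^2$ give $3\mathcal E\le\gamma P\varepsilon/16$. Therefore

$$
\mathbb E[L(x_0)-L(x_W)]\ge\frac{\gamma\eta W}4\Big(\mathbb EG-\frac{P\varepsilon}4\Big).
$$

Sum this over $M=\lceil16\Delta/(\gamma\eta WP\varepsilon)\rceil$ epochs. The total decrease is at most $\Delta$, so the average of $G$ over these epochs has expectation at most $P\varepsilon/2$. By Markov's inequality, the probability that every query has $\|\nabla L\|_1\ge P\varepsilon$ is at most $1/2$. Finally, $WJ^\alpha\le W^2\le\kappa$, so

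$$
\mathcal T_\varepsilon\le MW\le\frac{6400\,\kappa}{\gamma^2J^\alpha}+W\le\frac{6401\,\kappa}{\gamma^2J^\alpha}.\qquad∎
$$
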